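# The Price of Static Provisioning in Cloud Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud provider can assemble its Virtual Machines (VMs) before an auction (static provisioning) or after seeing the bids (dynamic provisioning). We determine the worst-case ratio between the optimal expected social welfare of the two regimes. Suppose that there are $m$ VM types, and that no requested bundle takes more than a $1/\Lambda$ share of any resource, where $\Lambda\ge2$. For independent users with known bid distributions, the ratio is $1+\Theta(\sqrt{m/\Lambda})$ when $2\le m\le\Lambda$, and $(1+o(1))\big(\frac{\Lambda}{\Lambda-1}\big)^{m-1}$ as $m/\Lambda\to\infty$. For correlated or unknown demand, it is larger by a factor of $\Theta(\min\{m,\Lambda\})$. The upper bounds hold for any number of resource types, and the lower bounds need only one. The results concern attainable welfare, with no restriction on running time. The main tools are a random stock whose division among users is resampled as their requests arrive, and an identity that every stock exhausting a single resource satisfies.**

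## I. Introduction

Cloud providers own CPU, memory and storage, but sell VMs, and a user's job often needs a bundle of VMs of several types. A provider that builds its VMs before the auction may hold enough raw resources for a bundle and still have to refuse it, because one VM type has run out.

Zhang, Li and Wu [1] design a combinatorial auction that builds VMs after the bids arrive. In their simulations, such dynamic provisioning gains about 50% in social welfare over two fixed ways of stocking the cloud. This comparison combines two losses: that of choosing a particular stock, and that of having to choose any stock in advance. We ask about the second. *How much welfare must a provider lose by provisioning statically, if it chooses the best possible stock?*

We call the worst-case ratio of dynamic to static welfare the *price of static provisioning*. It is governed by the number $m$ of VM types and by the parameter $\Lambda$ of [1], the ratio of the pool to the largest bundle. Tab. I summarizes our results. All bounds are uniform over $\Lambda\ge2$.

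TABLE I: THE PRICE OF STATIC PROVISIONING

| Demand | Range | Price |
|---|---|---|
| independent, known distributions | $2\le m\le\Lambda$ | $1+\Theta(\sqrt{m/\Lambda})$ |
| independent, known distributions | $m/\Lambda\to\infty$ | $(1+o(1))\big(\frac{\Lambda}{\Lambda-1}\big)^{m-1}$ |
| correlated or unknown | all $m$ | $\Theta\big(\min\{m,\Lambda\}\big(\frac{\Lambda}{\Lambda-1}\big)^{m-1}\big)$ |

One might expect a price of at most $m$, obtained by splitting the pool evenly among the types. In fact the price is exponential in $m/\Lambda$, even for identically distributed users who each submit one bid. Knowledge of independent demand distributions saves a factor of $\Theta(\min\{m,\Lambda\})$ and leaves the exponential intact. The number $t$ of resource types, which appears in the approximation ratio of [1], appears in none of the bounds.

For few VM types, we stock the mean demand plus a safety stock, and resolve shortages by dropping users at rates proportional to their requests. For many types, we install a random stock and record a division of it into a free part and a reservation for each user. Real requests replace reservations in a way that preserves the distribution of this record. The analysis then reduces to one overlap integral, which we estimate by the Brunn–Minkowski inequality. For the matching lower bound, we construct a random bundle that all full stocks cover with exactly the same weighted probability.

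Sec. II reviews earlier work and Sec. III defines the model. Sec. IV treats few VM types. Secs. V and VI prove the upper and lower bounds for many types, Sec. VII removes the independence assumption, and Sec. VIII concludes.

## II. Previous Literature

Zaman and Grosu design VM auctions under both static [2] and dynamic [3] provisioning. Zhang *et al.* [1] give a truthful-in-expectation dynamic auction with a welfare guarantee, which a later mechanism improves to $1-\epsilon$ for small bids [4]. These guarantees compare a mechanism with the optimum of its own regime. We know of no earlier tight comparison between the two optima.

In inventory theory, square-root gains from pooling go back to Eppen [5], and delayed product differentiation is studied by Aviv and Federgruen [6]. Our lower bound for $m\le\Lambda$ is an instance of this classical effect. Reiman *et al.* [7] give asymptotically optimal policies for assemble-to-order systems. Epstein and Ma [8] approximate the best placement of a single item ahead of online matching. Our benchmark instead chooses its stock after seeing the demand, and our bounds hold for arbitrary bundles.

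We borrow several techniques. Lemma 1 is the standard reduction to an ex ante solution followed by contention resolution [9], [10]. Lemma 2 records proportional fairness [11] and the volume argument of Blum and Kalai [12]. Maintaining a simulated solution with an invariant distribution is the idea behind the stationary contention resolution schemes of Aminian *et al.* [13]. Smirnov and Vershynin [14] use an invariant density to keep a walk in a convex body. In those works the feasible region is given, whereas in our algorithm the initial simulated state also determines the stock.

The exponential rate $\ln\frac{\Lambda}{\Lambda-1}$ has appeared elsewhere. It is the capacity of an additive exponential noise channel [15], whose optimal input suggested our hard distribution. Chen *et al.* [16] obtain the same rate, up to a factor $e^{o(m)}$, in a construction for covering a simplex by smaller copies. Our problem adds competing users and arbitrary resource constraints, and we solve it up to a factor $1+o(1)$.

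## III. System Model and Preliminaries

We use the market of [1]. There are $t$ resources with capacities $c_k>0$. A VM of type $j\in\{1,\dots,m\}$ consumes $r_j^k\ge0$ of resource $k$, and each type consumes some resource. Each of finitely many users submits XOR bids $b_i(S)\ge0$ on bundles $S\in\mathbb Z_+^m$, and wins at most one bundle.

Fix a real $\Lambda\ge2$. For $z\in\mathbb R_+^m$, define
$$\|z\|=\Lambda\max_k\frac{\sum_j r_j^kz_j}{c_k},\qquad K=\{z\in\mathbb R_+^m:\|z\|\le1\}.$$
We assume that every requested bundle lies in $K$. The pool can be assembled into any *stock* $N\in\Lambda K$. Vectors are compared coordinatewise. Fractional stocks are harmless, since $N$ and $\lfloor N\rfloor$ support the same allocations.

Bids are drawn from a finitely supported distribution known to the provider. Let DYN be the expected optimal welfare when the winning bundles must sum to a point of $\Lambda K$. Let STAT be the maximum over $N\in\Lambda K$ of the expected optimal welfare when they must sum to at most $N$. In either regime the VCG auction attains the optimum truthfully, so we treat bids as values.

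**Definition** *The* price of static provisioning *$P(m,\Lambda)$ is the supremum of* DYN/STAT *over all such markets with* DYN $>0$ *in which different users bid independently. The supremum over arbitrary joint distributions is $P^{\rm cor}(m,\Lambda)$.*

Throughout, we write
$$\rho=m/\Lambda,\qquad q=(1-1/\Lambda)^{m-1}.$$
Since $\Lambda\ge2$,
$$4^{-\rho}\le q\le2e^{-\rho},\qquad 1-\frac4{3\Lambda}\ge9^{-1/\Lambda}.\tag{1}$$
All implicit constants are absolute.

We first reduce the problem to one without values. A *request profile* is a finite family of independent, finitely supported random vectors $D_i\in K$ with $\mu=\sum_i\mathbb ED_i\in\Lambda K$. A *$\gamma$-scheme* draws a stock $N\in\Lambda K$ independently of the requests. It then sees the requests and serves users whose requests sum to at most $N$, so that $\Pr[i\text{ is served}\mid D_i]\ge\gamma$ for every $i$.

**Lemma 1.** *If every request profile, for every $K$ as above, has a $\gamma$-scheme, then $P(m,\Lambda)\le1/\gamma$.*

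*Proof:* Independently for each user $i$, combine its real bids with fresh samples of the other users' bids. Let $D_i$ be its bundle in the dynamic optimum of these bids under a fixed tie-breaking rule, or $0$ if it loses. The pairs $(b_i,D_i)$ are independent. Each is distributed as the user's bids and bundle in the real dynamic optimum. Hence $\sum_i\mathbb Eb_i(D_i)=\mathrm{DYN}$, and $\mu\in\Lambda K$ by convexity.

Given $D_i$, whether the scheme serves $i$ is independent of $b_i$. The expected welfare is therefore at least $\gamma\,\mathrm{DYN}$. As $N$ is independent of the bids, some fixed stock does at least as well. □

Let $u$ maximize $\prod_ju_j$ over $K$.

**Lemma 2.** *Let $z\in K$. (a) $\sum_jz_j/u_j\le m$. (b) If $\Gamma>1$ and $Z$ is uniform on $\Gamma K$, then $\Pr[Z\ge z]\ge(1-1/\Gamma)^m$.*

*Proof:* Part (a) is the optimality condition for $\sum_j\ln u_j$ in the direction $z-u$. For (b), the set $z+(\Gamma-1)K$ lies in $\Gamma K$, and all its points dominate $z$. □

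## IV. Static Provisioning with Few VM Types

The next lemma bounds the risk of rejection by the size of a request relative to the safety stock. The mean demand does not enter the bound.

**Lemma 3.** *Let $X_i\in\mathbb R_+^m$ be independent and finitely supported. Let $s\in\mathbb R_+^m$, with $s_j>0$ whenever $\sum_i\mathbb EX_{ij}>0$. One can randomly drop users so that the remaining $X_i$ sum to at most $\sum_i\mathbb EX_i+s$ and, with $0/0=0$,*
$$\Pr[i\text{ is dropped}\mid X_i]\le2\sum_jX_{ij}/s_j.$$

*Proof:* We may treat each coordinate separately and take a union bound, so assume $m=1$. Let $M=\sum_i\mathbb EX_i$. Give each user an independent exponential clock $T_i$ of rate $X_i$. Drop users as their clocks ring, until the remaining load is at most $M+s$.

Condition on $X_i=x$. The claim is trivial unless $0<x<s/2$. Put $Y(\tau)=\sum_{l\ne i}X_l\mathbf 1[T_l>\tau]$. If $i$ is dropped, then $Y(T_i)>M+s/2$. The mean
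$$g(\tau)=\mathbb EY(\tau)=\sum_{l\ne i}\mathbb E[X_le^{-\tau X_l}]$$
is at most $M$, and
$$\operatorname{Var}Y(\tau)\le\sum_{l\ne i}\mathbb E[X_l^2e^{-\tau X_l}]=-g'(\tau).$$
The clock $T_i$ is independent of $Y$ and has density at most $x$. By Chebyshev's inequality, $i$ is dropped with probability at most
$$x\int_0^\infty\frac{-g'(\tau)\,d\tau}{(M+s/2-g(\tau))^2}\le\frac{x}{M+s/2-g(0)}\le\frac{2x}s.\qquad\square$$

**Theorem 1.** *If $\rho<1/2$, then $P(m,\Lambda)\le(1-\sqrt{2\rho})^{-2}$. If $2\le m\le\Lambda$, then $P(m,\Lambda)\ge1+\sqrt\rho/10$.*

*Proof:* For the upper bound, set $\delta=\sqrt{2\rho}$ and install
$$N=(1-\delta)\mu+\delta\Lambda u\in\Lambda K.$$
Keep each request independently with probability $1-\delta$, and apply Lemma 3 with $s=\delta\Lambda u$. By Lemma 2(a), a kept request is dropped with probability at most $2m/(\delta\Lambda)=\delta$. This is a $(1-\delta)^2$-scheme.

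For the lower bound, take one resource of capacity $U=\lceil\Lambda\rceil$ and VMs of unit size. Each of $U$ users values one VM of an independent, uniformly random type at 1. Thus $\mathrm{DYN}=U$. Let $X_j$ be the demand for type $j$. We may assume $\sum_jN_j=U$, so at least $\frac12\sum_j|X_j-N_j|$ users are refused.

Let $W$ be the difference of two independent copies of $X_j$. Then $\mathbb E|X_j-N_j|\ge\frac12\mathbb E|W|$. The variable $W$ is a sum of independent symmetric $\{0,\pm1\}$ variables, with total variance $\sigma^2\ge U/m\ge1$. Hence $\mathbb EW^4\le\sigma^2+3\sigma^4\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|W|\ge\sigma/2$. The expected fraction refused is at least $\frac18\sqrt{m/U}$. This exceeds $\sqrt\rho/10$, since $U\le3\Lambda/2$. □

For example, with six VM types as in [1] and $\Lambda\ge5000$, a static stock retains more than 90% of the dynamic welfare for any independent users.

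## V. A Randomized Provisioning Algorithm for Many VM Types

For a single user, Lemma 2(b) already gives a $(1-1/\Lambda)^m$-scheme. We now show that any number of competing users can each be served with probability $(1-o(1))q$ as $\rho\to\infty$.

### A. The Algorithm

The parameters are a sampling rate $p\in(0,1)$, a radius $\Gamma<\Lambda$, and a probability density $\pi$ that vanishes outside $\Gamma K$.

Write $x_i(S)=\Pr[D_i=S]$. User $i$ has a *reservation* $\xi_i$. It equals $S$ with probability $y_i(S)=p\,x_i(S)$, and equals a blank symbol $\bot$ with probability $y_i(\bot)=1-p$. In vector sums, $\bot$ counts as $0$. Define
$$f_i(w)=\sum_\xi y_i(\xi)\pi(w-\xi),\qquad y_i(\xi\mid w)=\frac{y_i(\xi)\pi(w-\xi)}{f_i(w)},$$
$$a_i(S\mid w)=\frac{\min\{(1-p)\pi(w),\ p\,\pi(w-S)\}}{f_i(w)}.$$
If $Z\sim\pi$ is independent of $\xi_i$, then $Z+\xi_i$ has density $f_i$, and $y_i(\cdot\mid w)$ is the law of $\xi_i$ given $Z+\xi_i=w$. We have $a_i(S\mid w)\le1$ and $x_i(S)a_i(S\mid w)\le y_i(S\mid w)$, so Algorithm 1 is well defined. In its line 6, the subtracted term is zero for $\xi=\bot$.

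**Algorithm 1** Randomized Static Provisioning

1. Independently draw $Z\sim\pi$ and all $\xi_i\sim y_i$. Set $N=Z+\sum_i\xi_i$.
2. Install $N$ if $N\in\Lambda K$. Otherwise install nothing.
3. **for** each user $i$, in a fixed order, **do**
4. &emsp;Set $W=Z+\xi_i$ and observe $D_i$.
5. &emsp;With probability $a_i(D_i\mid W)$, accept $i$ and set $\xi_i=D_i$.
6. &emsp;Otherwise, redraw $\xi_i$ with weights $y_i(\xi\mid W)-x_i(\xi)a_i(\xi\mid W)$.
7. &emsp;Set $Z=W-\xi_i$.
8. **end for**
9. If $N$ was installed, serve the accepted users.

### B. Feasibility and Welfare Guarantee

Define the *overlap*
$$\omega(S)=\int\min\{\pi(w),\ p\,\pi(w-S)\}\,dw.$$

**Lemma 4.** *Suppose that $p\le\beta<1/3$ and $\Gamma=(1-3\beta)\Lambda$. Then Algorithm 1 is feasible, and*
$$\Pr[i\text{ is served}\mid D_i=S]\ge(1-p)\Big(1-\frac{2p\rho}{\beta^2}\Big)\omega(S).$$

*Proof:* We claim that after each iteration, $(Z,\xi_1,\xi_2,\dots)$ has its initial product law and is independent of the requests not yet observed. Consider iteration $i$, and condition on $W$ and the other reservations. The old $\xi_i$ has law $y_i(\cdot\mid W)$. Line 5 outputs $S$ with probability $x_i(S)a_i(S\mid W)$, and line 6 supplies exactly the remaining mass of $y_i(\cdot\mid W)$. So the new $\xi_i$ has the same conditional law, and the claim follows by induction.

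The identity $N=Z+\sum_l\xi_l$ holds after every iteration. At the end, $Z\ge0$ almost surely, and $\xi_i=D_i$ for each accepted user. This proves feasibility.

Next we bound $\|\sum_l\xi_l\|$ under the product law. Apply Lemma 3 to the reservations with $s=\beta\mu$. The kept reservations sum to at most $(p+\beta)\mu$, which has norm at most $2\beta\Lambda$. The expected number dropped is at most $2pm/\beta$, and each has norm at most 1. By Markov's inequality,
$$\Pr\Big[\big\|\textstyle\sum_l\xi_l\big\|>3\beta\Lambda\Big]\le2p\rho/\beta^2.\tag{2}$$

Given $D_i=S$, user $i$ is accepted with probability $\int f_i(w)a_i(S\mid w)\,dw\ge(1-p)\omega(S)$. Acceptance requires $\pi(W)>0$, and hence $\|W\|\le\Gamma$. At that moment $N=W+\sum_{l\ne i}\xi_l$. The last sum is independent of $W$, $D_i$ and the coin in line 5, and it obeys the bound (2). So even conditioned on $D_i=S$ and acceptance, $N$ was installed with probability at least $1-2p\rho/\beta^2$. □

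The independence in the last step is essential. Acceptance is exponentially unlikely, so we could not afford to subtract the probability in (2).

To reach $q$, we concentrate $\pi$ near the outer boundary of $\Gamma K$.

**Lemma 5.** *Let $\rho$ be sufficiently large, $\Gamma=(1-3\rho^{-2})\Lambda$ and $p=\rho^{-6}$. There is a density $\pi$ on $\Gamma K$ such that $\omega(S)\ge(1-O(\ln\rho/\rho))\,q$ for all $S\in K$.*

The proof is in Appendix A.

**Theorem 2.** *For all $m$ and $\Lambda\ge2$, $P(m,\Lambda)=O((1+\rho)9^\rho)$. As $\rho\to\infty$,*
$$P(m,\Lambda)\le\Big(1+O\Big(\frac{\ln\rho}\rho\Big)\Big)\Big(\frac\Lambda{\Lambda-1}\Big)^{m-1}.$$

*Proof:* We apply Lemmas 1 and 4. For the first bound, take $\beta=1/12$ and $p=\beta^2/(4+4\rho)$, and let $\pi$ be uniform on $\Gamma K$, where $\Gamma=3\Lambda/4$. Integrating over $S+(\Gamma-1)K$ and using (1) gives $\omega(S)\ge p\,9^{-\rho}$. For the second bound, take $\beta=\rho^{-2}$ and the parameters of Lemma 5, for which $2p\rho/\beta^2=2/\rho$. □

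Theorems 1 and 2 together give the first row of Tab. I.

## VI. A Matching Lower Bound

We use one resource and VMs of equal size. For now, bundles are real vectors $n\ge0$ with $\sum_jn_j=1$. A stock is *full* if $\sum_jN_j=\Lambda$. Put $L=\Lambda-1$.

### A. An Identity for All Full Stocks

Draw $\kappa$ with $\kappa-1\sim\mathrm{Binomial}(m-1,1/\Lambda)$. Draw a uniformly random set $A$ of $\kappa$ types. Finally, draw $n$ uniformly from the simplex $\Delta_A$ of bundles supported on $A$.

Let $\sigma_A$ be Lebesgue measure on $\Delta_A$ in any $\kappa-1$ of its coordinates, so that its mass is $1/(\kappa-1)!$. The set $A$ has probability $q\kappa/(mL^{\kappa-1})$. On $\Delta_A$, the law of $n$ is therefore
$$\frac{q\,\kappa!}{mL^{\kappa-1}}\,\sigma_A.\tag{3}$$
For a stock $N$, let $V=\sum_{j\in A}N_j-1$. If $n\le N$, this is the amount left over in the requested types.

**Lemma 6.** *Every full stock $N$ satisfies*
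$$\mathbb E\Big[\mathbf 1[n\le N]\,\frac{mV}{\kappa L}\Big]=q.$$

*Proof:* Let $E_1,\dots,E_m$ be independent unit exponentials. There is a unique $\theta>0$ with $\sum_j(N_j-E_j/\theta)_+=1$. We compute the probability that the positive terms are indexed by a given set $A$ of size $\kappa$.

Up to a null set, this happens exactly when, for some $\theta>0$ and some $n\in\Delta_A$ with $n\le N$,
$$E_j=\theta(N_j-n_j)\ \text{ for }j\in A,\qquad E_j\ge\theta N_j\ \text{ for }j\notin A.$$
The change of variables from $(E_j)_{j\in A}$ to $(\theta,n)$ has volume element $V\theta^{\kappa-1}d\theta\,d\sigma_A$. The coordinates in $A$ have density $e^{-\theta V}$, and the conditions outside $A$ have probability $e^{-\theta(L-V)}$. Integrating over $\theta$ and summing over $A$ gives
$$1=\sum_{A\ne\emptyset}\frac{(\kappa-1)!}{L^\kappa}\int_{\Delta_A}\mathbf 1[n\le N]\,V\,d\sigma_A.$$
By (3), this is the stated identity. □

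### B. Removing the Weight

Put $v=L/\Lambda\in[1/2,1)$. The weight in Lemma 6 equals $(\rho/\kappa)(V/v)$. Since $\kappa$ is usually close to $\rho$, we must rule out stocks that cover many bundles with $V$ well below $v$. Set
$$\varepsilon=\rho^{-1/3},\qquad\theta=\rho/L,\qquad\psi(x)=(1-e^{-\theta x})/\theta.$$
Call $n$ *typical* if
$$|\kappa-\rho|\le\rho^{3/5},\qquad\sum_jn_j^2\le3/\rho,\qquad\sum_j\psi(n_j)\ge v-\varepsilon.\tag{4}$$
This condition does not involve the stock. Write $\mathrm{Po}(\kappa)=e^{-\rho}\rho^\kappa/\kappa!$. For large $\rho$, Stirling's formula gives
$$\mathrm{Po}(\kappa)\ge e^{-O(\rho^{1/5})}\quad\text{whenever }|\kappa-\rho|\le\rho^{3/5}.\tag{5}$$

**Lemma 7.** *As $\rho\to\infty$, the bundle $n$ is typical with probability $1-O(\rho^{-1/5})$, and every full stock $N$ satisfies*
$$\Pr[n\le N,\ n\text{ typical}]\le(1+O(\varepsilon))\,q.$$

The proof is in Appendix B.

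**Theorem 3.** *As $\rho\to\infty$, uniformly over $\Lambda\ge2$,*
$$P(m,\Lambda)\ge\big(1-O(\rho^{-1/5})\big)\Big(\frac\Lambda{\Lambda-1}\Big)^{m-1}.$$
*This holds even with one resource and $\lfloor\Lambda\rfloor$ independent, identically distributed users, each bidding 1 on a single bundle.*

*Proof:* Let $\bar n$ be $n$ conditioned on being typical. For an integer $M$, take unit-size VMs and capacity $\Lambda(M+m)$. Each user bids on an independent copy of $\lceil M\bar n\rceil$. These bundles have size at most $M+m$, so the market is admissible and $\mathrm{DYN}=\lfloor\Lambda\rfloor$.

An optimal stock $N^{(M)}$ can serve a user only if $\bar n\le N^{(M)}/M$. Along a subsequence, $N^{(M)}/M$ converges to a vector with coordinate sum at most $\Lambda$. The function $N\mapsto\Pr[\bar n\le N]$ is monotone and upper semicontinuous. By Lemma 7, the limit superior of STAT/DYN along this subsequence is at most $(1+O(\rho^{-1/5}))q$. □

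Theorems 2 and 3 give the second row of Tab. I. With (1) and the trivial bound $P\ge1$, they also show that $P(m,\Lambda)=\Theta(1/q)$ for all $m$ and $\Lambda\ge2$.

## VII. Provisioning for Correlated or Unknown Demand

**Theorem 4.** *For all $m\ge1$ and $\Lambda\ge2$, $P^{\rm cor}(m,\Lambda)=\Theta(\min\{m,\Lambda\}/q)$. The upper bound is attained in expectation, on every bid profile, by a random stock that depends only on $K$ and $\Lambda$.*

*Proof: Lower bound.* Let $\lceil\Lambda\rceil$ users each want one unit-size VM of the same uniformly random type, with capacity $\lceil\Lambda\rceil$ and unit values. The ratio is at least $m$. By (1), this suffices when $\rho$ is bounded.

For large $\rho$, let $\lfloor\Lambda\rfloor$ users all want the same bundle $\bar n$. A full stock serves at most $\sum_{\ell\ge1}\Pr[\ell\bar n\le N]$ of them in expectation. The first term is $O(q)$ by Lemma 7.

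For $\ell\ge2$, the segments from $0$ to the points of $\{n\in\Delta_A:\ell n\le N\}$ lie in a box of volume $\prod_{j\in A}(N_j/\ell)$. Their union has volume $\Pr[\ell n\le N\mid A]/\kappa!$. Averaging over $A$ with Maclaurin's inequality yields
$$\Pr[\ell n\le N\mid\kappa]\le\frac{\kappa!}{(\ell\rho)^\kappa}=\frac{e^{-\rho}\ell^{-\kappa}}{\mathrm{Po}(\kappa)}.$$
By (4) and (5), the terms with $\ell\ge2$ total at most $(2e)^{-\rho}e^{O(\rho^{3/5})}$. This is $o(q)$ by (1). Discretizing as in Theorem 3 gives a ratio of $\Omega(\Lambda/q)$.

*Upper bound.* Fix the bids and a dynamic optimum. Give a bundle the weight $\eta(S)=\frac1m\sum_jS_j/u_j$. By Lemma 2(a), each winning bundle has weight at most 1, and their total weight is at most $\Lambda$. We divide the winners into three classes and give a stock for each.

*Class 1: $\eta\le1/(8\rho)$.* Install $\Lambda u$, and keep each winner in the class independently with probability $1/(2m)$. By Lemma 2(a), the mean load is at most $\Lambda u/2$. Lemma 3 with $s=\Lambda u/2$ drops a kept winner with probability at most $4\rho\eta\le1/2$. We obtain a $1/(4m)$ fraction of the value of the class.

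*Class 2: the remaining winners with $\eta\ge1/100$.* There are at most $100\Lambda$ of them. By Lemma 2(b), a uniform stock in $\Lambda K$ covers the most valuable one with probability at least $q/2$.

*Class 3: $1/(8\rho)<\eta<1/100$.* There are at most $8m$ such winners. Put each type in a set $J$ independently with probability $1/100$. Install $\Lambda u/4+Z$, where $Z$ is uniform on $\frac{3\Lambda}4(K\cap\mathbb R^J)$. Let $S$ be the most valuable bundle in the class. At most $\rho/25$ of its coordinates satisfy $S_j>\Lambda u_j/4$. They all lie in $J$ with probability at least $100^{-\rho/25}$, and conditioned on this, $\mathbb E|J|\le3m/100$. Lemma 2(b) in dimension $|J|$, together with (1) and Jensen's inequality, shows that $S$ is covered with probability at least
$$100^{-\rho/25}\,9^{-3\rho/100}\ge e^{-\rho/3}.$$

Choose one of the three stocks uniformly at random. If $\rho\le1/8$, all winners are in Class 1 and the ratio is $O(m)$. Otherwise $\min\{m,\Lambda\}\ge\Lambda/8$. The three stocks secure fractions $1/(4\rho\Lambda)$, $q/(200\Lambda)$ and $e^{-\rho/3}/(8\rho\Lambda)$ of their classes, and each is $\Omega(q/\Lambda)$ by (1). □

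## VIII. Conclusion

For independent users with known distributions, the worst-case value of dynamic provisioning depends on whether the pool can hold many maximal bundles per VM type. If it can, a well-chosen static stock is nearly optimal. If the types far outnumber $\Lambda$, the price is asymptotically $(\Lambda/(\Lambda-1))^{m-1}$. Our hard bundles combine about $m/\Lambda$ types in finely varying proportions. We leave open the price for bundles with a bounded number of types, and the leading constant when $m/\Lambda\to0$.

## Appendix A: Proof of Lemma 5

*Proof:* Scale Lebesgue measure so that $\operatorname{vol}K=1$, which does not affect overlaps. Let $h=\rho^{-2}$, $a=\Gamma-h$ and $g=\Gamma-1/2$. Let $Q=\Gamma K\setminus aK$. Take $\pi$ to be the mixture of the uniform distributions on $Q$, $\Gamma K$ and $gK$, with weights $1-2/\rho$, $1/\rho$ and $1/\rho$.

For large $\rho$ we have $\Gamma\ge3\Lambda/4$, $\Gamma-1\ge\Lambda/4$ and $a>1$. Thus
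$$q':=\Big(1-\frac1\Gamma\Big)^{m-1}=q\Big(1-\frac{\Lambda-\Gamma}{\Gamma(\Lambda-1)}\Big)^{m-1}\ge(1-8/\rho)\,q,$$
and it suffices to compare $\omega(S)$ with $q'$.

Fix $S\in K$ and define
$$H(x,y)=\operatorname{vol}\big(xK\cap(S+yK)\big)^{1/m}.$$
This function is nondecreasing in each argument, and $H(y+1,y)=y$. The Brunn–Minkowski inequality states that $\operatorname{vol}(C+C')^{1/m}\ge\operatorname{vol}(C)^{1/m}+\operatorname{vol}(C')^{1/m}$ for nonempty compact convex sets $C,C'\subset\mathbb R^m$. Wherever the intersection defining $H$ is nonempty, it implies that $H$ is concave and, on adding $hK$, that
$$H(x+h,y+h)\ge H(x,y)+h.\tag{6}$$

*Case 1: $H(\Gamma,g)^m\ge\rho^8(\Gamma-1)^m$.* On $\Gamma K\cap(S+gK)$, both $\pi(w)$ and $\pi(w-S)$ are at least $1/(\rho\Gamma^m)$. Hence $\omega(S)\ge\rho(1-1/\Gamma)^m\ge q'$.

*Case 2: $H(\Gamma,g)^m<\rho^8(\Gamma-1)^m$.* Write $\zeta=\ln\rho/\rho$. Then
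$$H(\Gamma,g)\le\rho^{8/m}(\Gamma-1)\le\Gamma-1+O(\zeta).$$
Since $H(a,a-1)=a-1$, the concave function $H(a,\cdot)$ increases by $O(\zeta)$ on $[a-1,g]$. This interval has length at least $1/2$, so $H(a,g)-H(a,g-h)=O(h\zeta)$. By (6),
$$H(\Gamma,g)\ge H(a,g-h)+h\ge H(a,g)+h(1-O(\zeta)).$$

Let $Q_S=Q\cap(S+gK)$. As $H(a,g)\ge a-1$,
$$\operatorname{vol}Q_S=H(\Gamma,g)^m-H(a,g)^m\ge mh(a-1)^{m-1}(1-O(\zeta)).$$
Also $\operatorname{vol}Q\le mh\Gamma^{m-1}$ and $(a-1)^{m-1}\ge(1-4/\rho)(\Gamma-1)^{m-1}$. It follows that
$$\operatorname{vol}Q_S/\operatorname{vol}Q\ge(1-O(\zeta))\,q'.\tag{7}$$

For large $\rho$ we have $a-g\ge1/4$, and so
$$\operatorname{vol}Q\ge mha^{m-1}\ge a^m/\rho\ge e^{\rho/4}g^m/\rho\ge\rho^7g^m.$$
Therefore, on $Q_S$,
$$p\,\pi(w-S)\ge\rho^{-7}g^{-m}\ge\frac1{\operatorname{vol}Q},\qquad\pi(w)\ge\frac{1-2/\rho}{\operatorname{vol}Q}.$$
Integrating the minimum over $Q_S$ and using (7) completes the proof. □

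## Appendix B: Proof of Lemma 7

*Proof:* We first show that $n$ is usually typical. The variable $\kappa$ has mean within 1 of $\rho$ and variance at most $\rho$. Given $A$, write $n_j=E_j/T$, where the $E_j$ for $j\in A$ are independent unit exponentials and $T$ is their sum. We have $\mathbb E\psi(E_j/\rho)=1/(\rho+\theta)=v/\rho$ and $0\le\psi(x)\le x$. By Chebyshev's inequality, the following all hold with probability $1-O(\rho^{-1/5})$:
$$|\kappa-\rho|\le\rho^{3/5},\qquad|T-\rho|\le2\rho^{3/5},$$
$$\sum_{j\in A}E_j^2\le\tfrac52\rho,\qquad\sum_{j\in A}\psi(E_j/\rho)\ge v-2\rho^{-2/5}.$$
Since $\psi$ is 1-Lipschitz, replacing each $E_j/\rho$ by $n_j$ changes the last sum by at most $|T/\rho-1|\le2\rho^{-2/5}$. These bounds imply (4) for large $\rho$.

Now fix a full stock $N$. If $n$ is typical and $V\ge v-3\varepsilon$, the weight in Lemma 6 is at least $1-O(\varepsilon)$. The weight is nonnegative whenever $n\le N$, so
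$$\Pr[n\le N,\ n\text{ typical},\ V\ge v-3\varepsilon]\le(1+O(\varepsilon))\,q.\tag{8}$$

To handle smaller $V$, put $\lambda=\varepsilon\rho$ and
$$\varphi(x)=\theta e^{\theta x}(1+\lambda\psi(x))=(\theta+\lambda)e^{\theta x}-\lambda.$$
Direct integration gives $1+\int_0^{N_j}\varphi(x)e^{-\lambda(N_j-x)}dx=e^{\theta N_j}$. Multiplying over $j$ and expanding,
$$\sum_{A\ne\emptyset}\int_{\prod_{j\in A}[0,N_j]}\ \prod_{j\in A}\varphi(z_j)e^{-\lambda(N_j-z_j)}\,dz\le e^{\theta\Lambda}.\tag{9}$$

Define
$$F(n)=e^{-\lambda V}\prod_{j\in A}(1+\lambda\psi(n_j)).$$
Restrict (9) to sets of size $\kappa\le2\rho$ and to points $z=sn$ with $n\in\Delta_A$, $n\le N$ and $1-1/\rho\le s\le1$. Here $dz=s^{\kappa-1}ds\,d\sigma_A$. Concavity of $\psi$ gives $1+\lambda\psi(sn_j)\ge s(1+\lambda\psi(n_j))$. Since $\theta,\lambda\le\rho$, the integrand in (9) is at least $s^\kappa\theta^\kappa e^{\theta-2}F(n)$. As $s^{2\kappa}=\Omega(1)$ and $\theta L=\rho$, we obtain
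$$\sum_{A:\,1\le\kappa\le2\rho}\theta^\kappa\int_{\Delta_A}\mathbf 1[n\le N]\,F(n)\,d\sigma_A=O(\rho e^\rho).$$
The density in (3) is at most $q\theta^\kappa e^{-\rho}/(\rho\,\mathrm{Po}(\kappa))$. Hence
$$\mathbb E\big[\mathbf 1[n\le N,\ \kappa\le2\rho]\,\mathrm{Po}(\kappa)F(n)\big]=O(q).\tag{10}$$

If $n$ is typical and $V<v-3\varepsilon$, then $\ln(1+x)\ge x-x^2/2$ and (4) give
$$\ln F(n)\ge2\lambda\varepsilon-\frac{3\lambda^2}{2\rho}=\frac{\rho^{1/3}}2.$$
By (5) and (10),
$$\Pr[n\le N,\ n\text{ typical},\ V<v-3\varepsilon]\le q\,e^{-\rho^{1/3}/2+O(\rho^{1/5})}=O(\varepsilon q).$$
Adding (8) proves the lemma. □

## References

[1] L. Zhang, Z. Li, and C. Wu, "Dynamic Resource Provisioning in Cloud Computing: A Randomized Auction Approach," in *Proc. of IEEE INFOCOM*, 2014.

[2] S. Zaman and D. Grosu, "Combinatorial Auction-based Allocation of Virtual Machine Instances in Clouds," *Journal of Parallel and Distributed Computing*, vol. 73, no. 4, 2013.

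[3] S. Zaman and D. Grosu, "Combinatorial Auction-Based Dynamic VM Provisioning and Allocation in Clouds," in *Proc. of IEEE CloudCom*, 2011.

[4] X. Zhang, C. Wu, Z. Li, and F. C. M. Lau, "A Truthful $(1-\epsilon)$-Optimal Mechanism for On-demand Cloud Resource Provisioning," arXiv:1611.07619, 2016.

[5] G. D. Eppen, "Effects of Centralization on Expected Costs in a Multi-Location Newsboy Problem," *Management Science*, vol. 25, no. 5, 1979.

[6] Y. Aviv and A. Federgruen, "Capacitated Multi-Item Inventory Systems with Random and Seasonally Fluctuating Demands: Implications for Postponement Strategies," *Management Science*, vol. 47, no. 4, 2001.

[7] M. I. Reiman, H. Wan, and Q. Wang, "Asymptotically Optimal Inventory Control for Assemble-to-Order Systems," arXiv:1809.08271, 2018.

[8] B. Epstein and W. Ma, "Optimizing Inventory Placement for a Downstream Online Matching Problem," arXiv:2403.04598, 2024.

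[9] S. Alaei, "Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers," in *Proc. of IEEE FOCS*, 2011.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular Function Maximization via the Multilinear Relaxation and Contention Resolution Schemes," in *Proc. of ACM STOC*, 2011.

[11] F. Kelly, "Charging and Rate Control for Elastic Traffic," *European Transactions on Telecommunications*, vol. 8, 1997.

[12] A. Blum and A. Kalai, "Universal Portfolios With and Without Transaction Costs," *Machine Learning*, vol. 35, 1999.

[13] M. R. Aminian, R. Niazadeh, and P. Nuti, "Stationary Online Contention Resolution Schemes: Theory and Applications to Bayesian Online Resource Allocation," arXiv:2603.21532, 2026.

[14] G. Smirnov and R. Vershynin, "Discrepancy and Fisher Information," arXiv:2605.13107, 2026.

[15] V. Anantharam and S. Verdú, "Bits Through Queues," *IEEE Transactions on Information Theory*, vol. 42, no. 1, 1996.

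[16] F. Chen, C. He, and S. Wu, "Dimension-Free Estimates for Covering Functionals of Simplices and $\ell_p$ Balls," arXiv:2606.01082, 2026.
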